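# How Many Wednesdays? A Short Proof for Multistage Boosted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-stage stochastic optimization with recourse, demands are revealed gradually while prices rise by known factors. For sub-additive problems, Gupta, Pál, Ravi and Sinha turn an $\alpha$-approximation with respect to competitive, $\beta$-c-strict, cross-monotone cost shares into an $\alpha\sum_{i=0}^{k-1}\beta^i$-approximation for the $k$-stage problem.

We give a simpler proof of this theorem by letting the algorithm draw a Poisson number of samples. The step that needed cross-monotonicity becomes an identity, so that hypothesis can be dropped. A few more lines give the same bound for the original algorithm when the shares are cross-monotone and the inflation factors are integers. For that algorithm, the bound can fail without integrality.

## 1 Introduction

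A planner who builds early pays low prices but may build the wrong thing. One who waits knows more and pays more. In the two-stage Steiner tree problem, for example, we may buy edges on Monday knowing only the distribution of the terminals. On Tuesday the terminals appear and must be connected to a root at $\sigma$ times Monday's prices. *Boosted Sampling* [4] handles this by simulating Tuesday about $\sigma$ times and connecting all the simulated terminals on Monday.

**The $k$-stage Problem.** With more days, each day $i$ brings a signal about the final demands and multiplies prices by $\sigma_i$. Gupta, Pál, Ravi and Sinha [5] apply the sampling rule recursively: day $i$ simulates $\lfloor\sigma_{i+1}\rfloor$ versions of day $i+1$, each of which simulates the day after, and so on. They analyze this rule using *cost shares*, which divide the cost of a solution among its clients.

### 1.1 Informal Description of Results

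The analysis in [5] treats the real future as one more sample, so it works with $n+1$ samples when the algorithm has drawn $n$. It must then get back from $n+1$ to $n$. This is done with cross-monotonicity [5, Lemma 2], or by a second, lossier argument that passes through the optimum and another notion of strictness [5, Lemma 3].

**Poisson Sampling.** We remove the need to get back. If $N$ is Poisson with mean $\sigma$, then $\sigma\Pr[N=n]=(n+1)\Pr[N=n+1]$. Hence, for any nonnegative sequence $(a_n)$,

$$\sigma\,\mathbf E[a_{N+1}]=\mathbf E[N a_N]. \tag{1}$$

In our application, the left side is the inflated cost share of the real future's new clients. The right side is part of the cost share of the algorithm's own samples. Thus (1) compares consecutive stages directly.

For sub-additive problems with competitive, c-strict shares, this proves the main theorem of [5] (Theorem 1 there) for all real inflation factors $\sigma_i\ge1$. It does not use cross-monotonicity, an assumption that [5, Remark 1] regards as a drawback. One argument therefore replaces both analyses.

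**Fixed Sample Sizes.** Theorem 6 of [5] states the bound for the algorithm with $\lfloor\sigma_{i+1}\rfloor$ samples and cross-monotone shares. In Section 3.2 we derive this for integer inflation factors, and show that it is false for non-integer ones.

### 1.2 Related Work

The closest work is [5]. We keep its model, its recursive sampler and its plan of bounding cost shares stage by stage, and our Lemma 1 is its Lemma 1, proved again here. Charging each sample for the clients that no other sample contains comes from the two-stage analysis in [4]. A journal treatment of this line of work is [6]; we have not compared our proof with its text, and our numbering refers to the full version of [5].

Hayrapetyan, Swamy and Tardos [8] independently obtained an $O(k)$-approximation for $k$-stage Steiner tree. Swamy and Shmoys [12] and Srinivasan [11] treat multistage covering problems by linear programming.

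Identity (1) is classical; see Chen [1] and Mecke [10]. Our use of it resembles the Good–Turing estimate of unseen mass by the items seen once [2]. Poisson sample sizes have also simplified leave-one-out estimates in data-driven optimization [3] and analyses of online matching [9]. Our contribution is to apply this device to multistage Boosted Sampling.

## 2 Basic Model and Notation

We use the model of [5]. A problem $\Pi$ has a universe $U$ of *clients* and a finite set $X$ of *elements* with nonnegative costs $c_e$. Write $c(F)=\sum_{e\in F}c_e$. For $S\subseteq U$, the family $\mathsf{Sols}(S)$ consists of the sets $F\subseteq X$ that satisfy every client in $S$, and $\mathsf{OPT}(X,S)$ is the least cost of such a set. The instance $X/B$ is obtained by making the elements of $B$ free.

**Definition 1.** $\Pi$ is *sub-additive* if $F\in\mathsf{Sols}(S)$ and $F'\in\mathsf{Sols}(S')$ imply $F\cup F'\in\mathsf{Sols}(S\cup S')$.

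**Multi-stage Stochastic Optimization Problems.** Signals $s_1,\dots,s_k$ have joint distribution $\pi$. The first is a dummy, and the last is the set $S$ of clients to be served. Call $h_i=(s_1,\dots,s_i)$ the *history* at stage $i$. Given a history $h$, a black box samples the next signal from its conditional distribution $[\pi\mid h]$.

The inflation factors $\sigma_1=1$ and $\sigma_2,\dots,\sigma_k\ge1$ are known, and we put $\lambda_i=\sigma_1\cdots\sigma_i$. In stage $i$ we see $h_i$ and buy a set $F_i$ for $\lambda_i c(F_i)$. We require $\bigcup_iF_i\in\mathsf{Sols}(S)$. Fix an optimal policy, which buys $F_i^*(h_i)$ in stage $i$ and has expected cost

$$Z^*=\sum_{i=1}^k\lambda_i\,\mathbf E\big[c(F_i^*(h_i))\big].$$

### 2.1 Cost sharing functions

Given $X/B$ and a client set $S$, a *cost-sharing algorithm* $\mathcal A$ returns a solution $\mathcal A_B(S)\in\mathsf{Sols}(S)$ and a nonnegative share for each client of $S$. For $T\subseteq S$, let $\xi_B(S,T)$ be the sum of the shares of the clients in $T$. Each property below is required for all $B\subseteq X$ and all client sets.

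**Definition 2.** $\mathcal A$ is an *$\alpha$-approximation with respect to $\xi$* if

$$c(\mathcal A_B(S)\setminus B)\le\alpha\,\xi_B(S,S). \tag{2}$$

The shares are *competitive* if

$$\xi_B(S,S)\le\mathsf{OPT}(X/B,S), \tag{3}$$

and *$\beta$-c-strict* if

$$\xi_{B\cup\mathcal A_B(S)}(T,T)\le\beta\,\xi_B(S\cup T,T). \tag{4}$$

They are *cross-monotone* if $\xi_B(S',T)\le\xi_B(S,T)$ whenever $T\subseteq S\subseteq S'$.

Sub-additivity and competitiveness are standing assumptions in [5].

### 2.2 Results on Multi-stage Approximations

**Theorem 1.** *Let $\Pi$ be sub-additive, and let $\mathcal A$ be an $\alpha$-approximation with respect to competitive, $\beta$-c-strict shares $\xi$. For all real $\sigma_2,\dots,\sigma_k\ge1$, the algorithm of Figure 2 is feasible and has expected cost at most*

$$\alpha\sum_{i=0}^{k-1}\beta^i\cdot Z^*.$$

*In each stage it runs $\mathcal A$ once and makes at most $k\lambda_k$ black-box calls in expectation.*

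**Theorem 2.** *If, in addition, $\xi$ is cross-monotone and the $\sigma_i$ are integers, then the same cost bound holds for the algorithm* Multi-Boost-and-Sample *of [5].*

## 3 Multiple Stage Stochastic Optimization

Our algorithm differs from that of [5] in two ways: the number of samples is Poisson, and clients served in earlier stages are not passed to $\mathcal A$ again. Every call to the sampler uses fresh randomness, independent of the real signals.

> 1. *(Base case.)* If $h$ is a stage-$k$ history, return its client set.
> 2. *(Branch.)* If $h$ is a stage-$i$ history with $i<k$, draw $N\sim\mathrm{Poisson}(\sigma_{i+1})$, and then $N$ independent signals $s^1,\dots,s^N$ from $[\pi\mid h]$.
> 3. *(Recurse.)* Return $\bigcup_{j=1}^N\mathsf{Sample}(h,s^j)$, which is empty if $N=0$.

**Fig. 1.** Procedure $\mathsf{Sample}(h)$

> 1. *(Sample.)* Observe $h_i$ and set $D_i=\mathsf{Sample}(h_i)$.
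> 2. *(Keep new clients.)* Set $R_i=D_i\setminus(D_1\cup\dots\cup D_{i-1})$.
> 3. *(Buy.)* With $B_i=F_1\cup\dots\cup F_{i-1}$, buy $F_i=\mathcal A_{B_i}(R_i)\setminus B_i$.

**Fig. 2.** Algorithm Poisson-Boost-and-Sample, stage $i$

### 3.1 The Analysis

Write $\xi_i$ for $\xi_{B_i}$. We show that the expected total share, at current prices, starts at no more than $Z^*$ and grows by a factor of at most $\beta$ per stage.

**Lemma 1.** $\mathbf E[\xi_1(R_1,R_1)]\le Z^*$.

*Proof.* Consider the recursion tree of $\mathsf{Sample}(h_1)$. For each stage-$i$ call, with history $h$, take the elements $F_i^*(h)$. The elements taken along a path from the root to a stage-$k$ call satisfy that call's clients. By sub-additivity, all the elements taken form a solution for $D_1=R_1$.

A stage-$i$ call has $\sigma_{i+1}$ children in expectation, and their signals follow the true conditional distribution. By induction on $i$, every function $f\ge0$ therefore satisfies

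$$\mathbf E\Big[\sum_{\text{stage-}i\text{ calls}}f(h)\Big]=\lambda_i\,\mathbf E[f(h_i)]. \tag{5}$$

Taking $f(h)=c(F_i^*(h))$ and summing over $i$ shows that our solution has expected cost at most $Z^*$. Now apply (3). ∎

**Lemma 2.** *For $1\le i<k$,*

$$\sigma_{i+1}\,\mathbf E[\xi_{i+1}(R_{i+1},R_{i+1})]\le\beta\,\mathbf E[\xi_i(R_i,R_i)].$$

*Proof.* Put $\sigma=\sigma_{i+1}$, and condition on $h_i$ and $D_1,\dots,D_{i-1}$. This fixes the function $\xi_i$ and the set $C=D_1\cup\dots\cup D_{i-1}$. Let $Y_1,Y_2,\dots$ be independent copies of $\mathsf{Sample}(h_i,s)\setminus C$, where $s\sim[\pi\mid h_i]$. Put $W_n=Y_1\cup\dots\cup Y_n$, with $W_0=\emptyset$.

The set $R_i$ is the union of $N$ such copies, where $N\sim\mathrm{Poisson}(\sigma)$ is independent of the copies. The real next stage supplies one more independent copy, namely $D_{i+1}\setminus C$. Hence $(R_i,R_{i+1})$ is distributed as $(W_N,\;W_{N+1}\setminus W_N)$.

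Let $a_0=0$, and let $a_n=\mathbf E[\xi_i(W_n,W_n\setminus W_{n-1})]$ for $n\ge1$. For each $j\le n$, consider the clients that belong to $Y_j$ and to no other of $Y_1,\dots,Y_n$. These $n$ subsets of $W_n$ are disjoint, and by symmetry each has expected share $a_n$. So

$$n\,a_n\le\mathbf E[\xi_i(W_n,W_n)]. \tag{6}$$

Applying (4) with $S=R_i$ and $T=R_{i+1}$, then (1), then (6), we get

$$\sigma\,\mathbf E[\xi_{i+1}(R_{i+1},R_{i+1})]\;\le\;\beta\sigma\,\mathbf E[a_{N+1}]\;=\;\beta\,\mathbf E[Na_N]\;\le\;\beta\,\mathbf E[\xi_i(R_i,R_i)]. \tag{7}$$

Averaging over the conditioning gives the lemma. ∎

*Proof of Theorem 1.* By sub-additivity, the purchases satisfy $\bigcup_iR_i=\bigcup_iD_i$, which contains $D_k=S$. The two lemmas give $\lambda_i\,\mathbf E[\xi_i(R_i,R_i)]\le\beta^{i-1}Z^*$. Hence, by (2),

$$\sum_{i=1}^k\lambda_i\,\mathbf E[c(F_i)]\le\alpha\sum_{i=1}^k\beta^{i-1}Z^*.$$

The expected number of black-box calls in stage $i$ is $\sum_{j>i}\lambda_j/\lambda_i\le k\lambda_k$. ∎

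### 3.2 Guarantees with a fixed number of samples

This subsection is not needed for Theorem 1. Multi-Boost-and-Sample [5] is the algorithm of Figures 1 and 2 with $N=\lfloor\sigma_{i+1}\rfloor$ and $R_i=D_i$.

*Proof of Theorem 2.* The last stage serves $D_k=S$, so the algorithm is feasible. Lemma 1 used only $\mathbf E[N]=\sigma_{i+1}$, which still holds. In the proof of Lemma 2, take $C=\emptyset$ and $N=\sigma$. Then (6) is unchanged, and it remains to justify the first two steps of (7).

For the first step, split $D_{i+1}$ into $T=D_{i+1}\setminus D_i$ and $T'=D_{i+1}\cap D_i$. Elements of $B_{i+1}$ already satisfy $T'$, so $\xi_{i+1}(T',T')=0$ by (3). Cross-monotonicity and (4) give

$$\xi_{i+1}(D_{i+1},D_{i+1})\le\xi_{i+1}(T,T)+\xi_{i+1}(T',T')\le\beta\,\xi_i(D_i\cup T,T).$$

The right side has expectation $\beta a_{\sigma+1}$, as required.

For the second step, it suffices that $a_{\sigma+1}\le a_\sigma$. Delete $Y_1$ from the list $Y_1,\dots,Y_{\sigma+1}$. Every client that belonged only to $Y_{\sigma+1}$ still does, and by cross-monotonicity its share does not decrease. The remaining list consists of $\sigma$ independent copies, so $a_{\sigma+1}\le a_\sigma$.

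Thus Lemma 2 holds, and the summation in the proof of Theorem 1 applies. ∎

*Remark 1.* Integrality cannot be omitted from Theorem 2. Take one element of cost $1$ and one client that needs it. Let $\mathcal A$ buy the element when the client is present, and let the client's share be the element's cost in the current instance. All parts of Definition 2 hold with $\alpha=\beta=1$, so the bound would be $kZ^*$.

Let the client appear with probability $1/4$, let the signals before stage $k$ carry no information, and put $\sigma_2=\dots=\sigma_k=3/2$. Buying at once shows $Z^*\le1$. Since $\lfloor3/2\rfloor=1$, the sets $D_1,\dots,D_k$ independently contain the client with probability $1/4$. Multi-Boost-and-Sample therefore has expected cost

$$\sum_{i=1}^k\Big(\frac32\Big)^{i-1}\Big(\frac34\Big)^{i-1}\frac14=2\Big(\Big(\frac98\Big)^k-1\Big),$$

which exceeds $k$ for large $k$. Theorem 1 covers this instance.

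## 4 Concluding Remarks

In the analysis above, cross-monotonicity is needed only when the algorithm fixes its sample size and resubmits clients it has already served. Without that property, [5, Theorem 7] states a ratio of $\alpha\sum_{i<k}(\beta\beta')^i$ under an additional $\beta'$-strictness hypothesis. Theorem 1 needs neither that hypothesis nor the factor $\beta'$.

The expected number of samples is polynomial in $k$ and the total inflation $\lambda_k$, but $\lambda_k$ may itself be exponential in $k$. We do not settle the question from [5] of whether subexponentially many samples suffice in general.
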